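\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\abs}[1]{\vert #1\vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\title{The Matrix-Vector Complexity of Line Search\\ along the
  Projection Arc of the One-Norm Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We determine, up to constant factors, how many products with $A$ and
  $A^T$ are needed for one global line search along the
  projected-gradient arc of a Lasso problem in $n$ variables. Suppose
  that the eigenvalues of $A^TA$ lie in a known interval
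  $[\mu,\kappa\mu]$, with $\mu>0$ and $\kappa\geq2000$. The search must
  achieve a fraction $1-\epsilon\geq1/2$ of the best decrease on the
  arc. With $T=\kappa^2/\epsilon$, the worst-case number of products
  has order $\min\{n,T\}$ for deterministic algorithms and
  $\min\{n,T^{2/3}\}$ for randomized ones. When the step length is
  capped at $2/\mu$, the exponents of $T$ become $1/3$ and $2/7$. We
  give matching bounds for every larger cap as well. It follows that
  van den Berg's exact search uses the optimal order of products. It
  also follows that, for large $n$, finding a step with half the best
  decrease takes polynomially more products than solving the whole
  Lasso problem to any fixed relative accuracy.
\end{abstract}

\section{Introduction}\label{Sec:Intro}

This paper concerns the cost of a single line search in the
projected-gradient method for the Lasso problem
\begin{equation}\label{Eq:Lasso}
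\mathop{\mathrm{minimize}}_{x}\quad f(x):=\tfrac12\norm{Ax-b}^2\quad
\mbox{subject to}\quad
x\in\C:=\Big\{x\in\R^n \;\Big\vert\; \sum_i w_i\abs{x_i}\leq\tau\Big\},
\end{equation}
where $A$ is an $m\times n$ matrix, and $\tau$ and the weights $w_i$
are positive. From a feasible point $x$ with $d=-\nabla f(x)$, the
method moves to a point of the projection arc
\[
p(\alpha)=\mathcal{P}(x+\alpha d),\qquad \alpha\geq0,
\]
where $\mathcal{P}$ is the Euclidean projection onto $\C$.

Van den Berg~\cite{Berg} proved that a line projects onto $\C$ in at
most $4n-1$ segments, and that this bound is attained. He used it to
find the global minimum of $f$ along the arc in $\mathcal{O}(mn)$
time. His search fetches a column of $A$ at each change of support, so
for a dense matrix its cost has the order of one gradient evaluation.
Often, however, $A$ is available only as an operator, as in the Sparco
problems used in~\cite{Berg}. Each column then costs a matrix-vector
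product, and the search costs $\mathcal{O}(n)$ products. We ask how far
this number can be reduced if approximation and randomization are
allowed.

To state the answer, assume that we know $0<\mu\leq L$ with $\mu
I\preceq A^TA\preceq LI$, and let $\kappa=L/\mu$. Step lengths are
limited to $\alpha_{\max}=2^S/\mu$, where $1\leq S\leq\infty$; the
search in \cite{Berg} has $S=\infty$. Write
\[
D(\alpha)=f(x)-f(p(\alpha)),\qquad
D^*=\max_{0\leq\alpha\leq\alpha_{\max}}D(\alpha),
\]
and call a step $\alpha\in[0,\alpha_{\max}]$
\emph{$\epsilon$-optimal} if $D(\alpha)\geq(1-\epsilon)D^*$. An
algorithm receives all data except $A$ and is charged only for products
with $A$ or $A^T$. Let $Q_{\mathrm{det}}$ be the least number of
products with which a deterministic algorithm finds an
$\epsilon$-optimal step on every instance with the given $n$, $\kappa$,
and $S$. Define $Q_{\mathrm{rand}}$ in the same way for randomized
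algorithms that succeed with probability at least $2/3$ on each
instance.

\begin{theorem}\label{Thm:Main}
  Let $n\geq1$, $\kappa\geq2000$, $0<\epsilon\leq1/2$, and $1\leq
  S\leq\infty$, and put $T=\kappa^2/\epsilon$. Then
  \[
  Q_{\mathrm{det}}=\Theta\big(\min\{n,\ T,\ (S^2T)^{1/3}\}\big),\qquad
  Q_{\mathrm{rand}}=\Theta\big(\min\{n,\ T^{2/3},\ (S^2T)^{2/7}\}\big),
  \]
  with absolute constants. The upper bounds hold for all weights. The
  lower bounds hold already for unit weights and $m\leq2n$.
\end{theorem}

An exact search is $\epsilon$-optimal for every $\epsilon$. It
therefore needs $\Omega(n)$ products, even with randomization and with
$\kappa=2000$, and fetching columns as in \cite{Berg} is optimal up to
a constant factor.

A crude search is also expensive. For $\epsilon=1/2$ and
$n\geq\kappa^2$ the theorem gives the following orders:
\begin{center}
\begin{tabular}{lcc}
\hline
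 & deterministic & randomized\\
\hline
entire arc ($S=\infty$) & $\kappa^{2}$ & $\kappa^{4/3}$\\
steps up to $2/\mu$ ($S=1$) & $\kappa^{2/3}$ & $\kappa^{4/7}$\\
\hline
\end{tabular}
\end{center}
All four exponents exceed $1/2$. By comparison, the accelerated
projected-gradient method reduces the optimality gap in
\eqref{Eq:Lasso} by a factor $\epsilon'$ with
$\mathcal{O}(\sqrt{\kappa}\log(2/\epsilon'))$ products
\cite[Theorem~10.42]{Beck}. In the worst case, then, it is cheaper to
minimize $f$ over the whole ball than over one arc in it.

Exact search along the projection arc goes back at least to McCormick
and Tapia~\cite{MT}; see also Hager and Park~\cite{HP}. Gupta, Mortagy,
and Pokutta~\cite{GMP} trace the arc over polytopes and give linear
bounds on its break points for the simplex and the cube. These papers,
and \cite{Berg}, which is the closest to ours, study convergence or
count segments. A large number of segments does not by itself force
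many products, because one product can give information about all of
them. Lower bounds on products are known for solving linear systems
\cite{Nem,BHSW} and for testing various matrix properties~\cite{SWYZ}.
We know of no earlier ones for line search along the arc.

Our randomized algorithm treats a subspace exactly and samples the
remainder. That idea comes from trace and diagonal estimation
\cite{Hut,BKS,MMMW}. The new ingredients are a bound on the total size
of the kinks in an arc of the one-norm ball, a family of arcs along
which $f$ reads off the column norms of a hidden matrix, and a lower
bound for locating a slightly short column.

\subsection{Paper outline}

Section~\ref{Sec:Background} collects standard facts about projection
arcs. Section~\ref{Sec:Arc} splits an arc into a few nearly
three-dimensional pieces, and Section~\ref{Sec:Algorithms} turns this
splitting into the upper bounds of Theorem~\ref{Thm:Main}. The lower
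bounds are proved in Section~\ref{Sec:Lower}, with one ingredient
deferred to Appendix~\ref{App:Column}. Section~\ref{Sec:Conclusions}
discusses the scope of the results.

\subsection{Notations and definitions}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $e_i$ for
the coordinate vectors, $\one$ for the vector of ones, and
$[t]_+=\max\{t,0\}$. We set $H=A^TA$ and $u(\alpha)=p(\alpha)-x$, so
that
\[
D(\alpha)=d^Tu(\alpha)-\tfrac12u(\alpha)^THu(\alpha).
\]
Computing $d$, or a product with $H$, takes two products. The
\emph{face of} a point in $\C$ is the face that has the point in its
relative interior, possibly $\C$ itself. As in \cite{Berg}, the
\emph{difference hull} of a face is the linear subspace parallel to its
affine hull. Algorithms use exact real arithmetic and choose their
queries adaptively by Borel measurable rules. The symbols $c_0,c_1$ and
$C_1,C_2,\ldots$ denote positive absolute constants.

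\section{Background}\label{Sec:Background}

\subsection{The relevant part of the arc}

For $\alpha>0$ define
\[
\phi(\alpha)=\max_{u\in\C-x}\Big\{d^Tu-\frac{\norm{u}^2}{2\alpha}\Big\}.
\]
The maximum is attained at $u(\alpha)$. The following facts are
standard and hold for any closed convex set.

\begin{lemma}\label{Lem:Basic}
  For $0<\alpha<\beta$ we have
  \begin{gather}
  \norm{u(\beta)-u(\alpha)}^2\leq\norm{u(\beta)}^2-\norm{u(\alpha)}^2,
  \label{Eq:Clock}\\
  \phi(\alpha)\leq\phi(\beta)\leq(\beta/\alpha)\phi(\alpha),\qquad
  \norm{u(\alpha)}^2\leq2\alpha\phi(\alpha).\label{Eq:Phi}
  \end{gather}
\end{lemma}
\begin{proof}
  Let $v=u(\beta)-u(\alpha)$. Optimality of the two projections gives
  $\alpha d^Tv\leq u(\alpha)^Tv$ and $\beta d^Tv\geq u(\beta)^Tv$.
  Subtracting shows that $d^Tv\geq0$. Hence $u(\alpha)^Tv\geq0$, which
  is \eqref{Eq:Clock}. The function $\phi$ is clearly nondecreasing,
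  and the feasible choice $u=(\alpha/\beta)u(\beta)$ gives
  $\phi(\alpha)\geq(\alpha/\beta)\phi(\beta)$. Finally, $x\in\C$
  implies $\norm{u(\alpha)}^2\leq\alpha d^Tu(\alpha)$, which is the
  last inequality.
\end{proof}

Once $d$ is known we can compute the entire arc and the numbers
\[
D_0=\phi(1/L),\qquad R^2=8\kappa D_0/\mu.
\]
If $D_0=0$, then \eqref{Eq:Phi} shows that the arc is a single point,
so we assume $D_0>0$. From $H\preceq LI$ and \eqref{Eq:Phi} we get
\begin{equation}\label{Eq:Scales}
D_0\leq D^*,\qquad LR^2=8\kappa^2D_0,\qquad
\norm{u(\alpha)}^2\leq\tfrac14\alpha\mu R^2\quad\mbox{for }\alpha\leq1/\mu.
\end{equation}
If $D(\alpha)\geq0$, then $u=u(\alpha)$ satisfies
$d^Tu\geq\frac{\mu}{2}\norm{u}^2$. Therefore
\[
\tfrac{\mu}{4}\norm{u}^2\leq d^Tu-\tfrac{\mu}{4}\norm{u}^2
\leq\phi(2/\mu)\leq2\kappa D_0,
\]
which says that $\norm{u}\leq R$. The norm of $u(\alpha)$ is
nondecreasing. The arc is bounded and has finitely many segments, so it
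is eventually constant. Without further products we can thus choose a
finite $\bar\alpha\leq\alpha_{\max}$ such that
$\norm{u(\bar\alpha)}\leq R$ and $D^*$ is attained on $[0,\bar\alpha]$.

\subsection{Soft thresholding}

Projection onto $\C$ is soft thresholding at a level
$\lambda(\alpha)\geq0$. We write it as
\begin{equation}\label{Eq:Soft}
p_i(\alpha)=[\psi_{i,+}(\alpha)]_+-[\psi_{i,-}(\alpha)]_+,\qquad
\psi_{i,\sigma}(\alpha)=\sigma(x_i+\alpha d_i)-w_i\lambda(\alpha).
\end{equation}
The function $\lambda$ is convex and piecewise linear
\cite[Appendix~A]{Berg}. Indeed, its epigraph is the polyhedron given
by $\lambda\geq0$ and $\sum_iw_i[\abs{x_i+\alpha d_i}-\lambda
w_i]_+\leq\tau$. Each $\psi_{i,\sigma}$ is therefore concave. Since $x$
is feasible, $\lambda(0)=0$ and $\psi_{i,\sigma}(0)=\sigma x_i$.

\section{Properties of the projection arc}\label{Sec:Arc}

We call a closed interval $\I$ of step lengths a \emph{cell of size
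$h$} if $u=y+z$ on $\I$, where $y$ takes its values in a subspace of
dimension at most three, and
\begin{equation}\label{Eq:Cell}
\norm{z(\beta)-z(\alpha)}^2\leq\omega(\beta)-\omega(\alpha)
\qquad(\alpha\leq\beta\mbox{ in }\I)
\end{equation}
for some continuous nondecreasing function $\omega:\I\to[0,h]$.

To build small cells we need to measure how sharply coordinates enter
and leave the support. The set
$\{\alpha>0\mid\psi_{i,\sigma}(\alpha)>0\}$ is an interval. If it is
nonempty, we call its end points in $(0,\infty)$ the \emph{events} of
the pair $(i,\sigma)$. A left end point is an \emph{entry} and a right
end point is an \emph{exit}. The \emph{speed} of an event is the
absolute slope of $\psi_{i,\sigma}$ there, taken on the side where
$\psi_{i,\sigma}$ is positive. An event at $\alpha$ with speed $s$ has
\emph{energy} $\alpha^2s^2$.

\begin{theorem}\label{Thm:Cells}
  For every $0<\delta\leq1$, the interval $[0,\bar\alpha]$ can be split
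  into $\mathcal{O}(\min\{1/\delta,\,(S^2/\delta)^{1/3}\})$ cells of
  size $\delta R^2$. The cells depend on $A$ only through $d$.
\end{theorem}
\begin{proof}
  By \eqref{Eq:Clock} we may take $y=0$, with $\omega$ equal to
  $\norm{u}^2$ up to an additive constant. This gives
  $\lceil1/\delta\rceil$ cells. It remains to prove the second bound
  when $S\leq1/\delta$. In that case $S\leq(S^2/\delta)^{1/3}$.

  Consider an interval $\I$ of length $\abs{\I}$. Let $z$ be the sum of
  $\sigma[\psi_{i,\sigma}]_+e_i$ over the pairs $(i,\sigma)$ that have
  an event in the interior of $\I$. For every other pair,
  $[\psi_{i,\sigma}]_+$ equals either zero or $\psi_{i,\sigma}$
  throughout $\I$. By \eqref{Eq:Soft}, $y=u-z$ then has the form
  $y_0+\alpha y_1+\lambda(\alpha)y_2$ with fixed vectors $y_0$, $y_1$,
  and $y_2$.

  If a pair has an interior event with speed $s$, then concavity gives
  $[\psi_{i,\sigma}]_+\leq m_{i,\sigma}:=s\abs{\I}$ on $\I$. The
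  function $[\psi_{i,\sigma}]_+$ is unimodal, so its variation on $\I$
  is at most $2m_{i,\sigma}$. Each coordinate has two pairs, and hence
  \[
  \norm{z(\beta)-z(\alpha)}^2\leq2\sum_{(i,\sigma)}m_{i,\sigma}\cdot
  \big(\mbox{variation of $[\psi_{i,\sigma}]_+$ on $[\alpha,\beta]$}\big).
  \]
  The right-hand side defines $\omega$. It shows that $\I$ is a cell of
  size $4\abs{\I}^2\sum s^2$, where the sum is over the interior
  events.

  Now take an interval $[a,2a]$, truncated at $\bar\alpha$, whose
  interior events have total energy $W$. For an integer $k\geq1$, cut it
  into $k$ equal parts. Add at most $k-1$ further cuts so that the
  interior of each piece has energy at most $W/k$. This gives fewer
  than $2k$ cells of size $4W/k^3$. We can therefore split the interval
  into $\mathcal{O}(1+(W/(\delta R^2))^{1/3})$ cells of size $\delta
  R^2$.

  We do this for $a=2^j/\mu$ and $-J\leq j<\lceil S\rceil$, where
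  $J=\lceil\log_2(1/\delta)\rceil$, and call the energies $W_j$. The
  remaining interval $[0,2^{-J}/\mu]$ is a single cell by
  \eqref{Eq:Clock} and \eqref{Eq:Scales}. For $j<0$,
  Lemma~\ref{Lem:Energy} below and \eqref{Eq:Scales} give
  $W_j\leq2^{j+1}R^2$. These intervals contribute
  $\mathcal{O}(J+\delta^{-1/3})=\mathcal{O}(\delta^{-1/3})$ cells. The
  same lemma gives $\sum_{j\geq0}W_j\leq3R^2$. By H\"older's
  inequality, the intervals with $j\geq0$ contribute
  $\mathcal{O}(S+(S^2/\delta)^{1/3})$ cells.
\end{proof}

\begin{lemma}\label{Lem:Energy}
  For every $\beta>0$, the events in $(0,\beta)$ have total energy at
  most $3\norm{u(\beta)}^2$.
\end{lemma}
\begin{proof}
  If $(i,\sigma)$ has an entry, then concavity forces $\sigma
  x_i=\psi_{i,\sigma}(0)<0$. Each coordinate therefore has at most one
  entry, and afterwards $p_i$ never returns to the sign of $x_i$.
  Writing $\mathcal{E}(\alpha)$ for the set of coordinates that enter
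  at $\alpha$, we obtain
  \begin{equation}\label{Eq:Entries}
  \sum_{0<\alpha<\beta}\norm{x_{\mathcal{E}(\alpha)}}^2\leq\norm{u(\beta)}^2.
  \end{equation}

  For a face $\F$, let $x+c_\F$ be the projection of $x$ onto its
  affine hull, and let $v_\F$ be the projection of $d$ onto its
  difference hull. These vectors satisfy $c_\F\perp v_\F$, and
  $u(\alpha)=c_\F+\alpha v_\F$ when $\F$ is the face of $p(\alpha)$.

  Consider one of the finitely many $\alpha\in(0,\beta)$ at which the
  face or the sign vector of $p$ changes. Let $\F^-$, $\F^0$, and
  $\F^+$ be the faces just before, at, and just after $\alpha$, and
  label $c$ and $v$ accordingly. By continuity, $\F^0\subseteq\F^\pm$
  and $c^\pm+\alpha v^\pm=c^0+\alpha v^0$. Since $c^\pm\perp
  c^0-c^\pm$, the numbers $g_\pm=\norm{c^0-c^\pm}$ satisfy
  \[
  g_\pm^2=\norm{c^0}^2-\norm{c^\pm}^2=\alpha^2\norm{v^\pm-v^0}^2.
  \]
  The differences $g_-^2-g_+^2=\norm{c^+}^2-\norm{c^-}^2$ telescope,
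  and the last $c^+$ has norm at most $\norm{u(\beta)}$. Thus
  \begin{equation}\label{Eq:Telescope}
  \sum_{0<\alpha<\beta}(g_-^2-g_+^2)\leq\norm{u(\beta)}^2.
  \end{equation}
  In view of \eqref{Eq:Entries} and \eqref{Eq:Telescope}, it suffices to
  bound the energy of the events at $\alpha$ by
  $g_-^2-g_+^2+2\norm{x_\mathcal{E}}^2$, where
  $\mathcal{E}=\mathcal{E}(\alpha)$.

  First let $\F^0=\C$. Then $p=x+\alpha d$ locally, and $g_\pm=0$. The
  events are zero crossings. Each crossing gives one exit and one entry,
  both with energy $x_i^2$, as required.

  Next let $\F^0$ be a proper face. Then $v^0$ vanishes on the
  coordinates that enter or exit, so the energy is at most
  $g_-^2+g_+^2$. We must show that $g_+\leq\norm{x_\mathcal{E}}$. The
  face $\F^+$ is also proper, since otherwise $x+\alpha d$ would lie
  strictly between $x$ and an interior point of $\C$. Let $\sigma$ be
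  the sign vector of $\F^+$, and let $\mathcal{K}$ be the support of
  $p(\alpha)$. We have $c^0_i=-x_i$ for $i\notin\mathcal{K}$, and
  \[
  c^0_i=\nu\sigma_iw_i\quad\mbox{for }i\in\mathcal{K},\qquad
  \nu=\frac{\tau-\sum_{i\in\mathcal{K}}\sigma_iw_ix_i}
           {\sum_{i\in\mathcal{K}}w_i^2}\geq0.
  \]
  The vector $v^+$ is supported on $\mathcal{K}\cup\mathcal{E}$. It
  satisfies $\sum_i\sigma_iw_iv^+_i=0$, and $\sigma_iv_i^+>0$ on
  $\mathcal{E}$. Consequently,
  \[
  g_+^2=(c^0)^T(c^0-c^+)=\alpha(c^0)^Tv^+
  =-\alpha\sum_{i\in\mathcal{E}}(\nu\sigma_iw_i+x_i)v_i^+
  \leq\norm{x_\mathcal{E}}\cdot\alpha\norm{v^+_\mathcal{E}}
  \leq\norm{x_\mathcal{E}}\,g_+.\qedhere
  \]
\end{proof}

\section{Proposed algorithms}\label{Sec:Algorithms}

We now prove the upper bounds in Theorem~\ref{Thm:Main}. The bound
$\mathcal{O}(n)$ is immediate, since $n$ products determine $A$.

For the other bounds, consider a cell $\I$ with left end point $a$, and
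put $r=r_\I(\alpha)=z(\alpha)-z(a)$. The vector $u-r=y+z(a)$ stays in a
subspace of dimension at most four. After four products with $H$ we
therefore know
\begin{equation}\label{Eq:Surrogate}
U_\I(\alpha):=d^Tu-\tfrac12(u+r)^TH(u-r)=D(\alpha)+\tfrac12r^THr
\end{equation}
for every $\alpha\in\I$.

\subsection{Deterministic search}

Apply Theorem~\ref{Thm:Cells} with $\delta=1/(4T)$, and return a step
that maximizes $U_\I(\alpha)$ over all cells $\I$ and all
$\alpha\in\I$. By \eqref{Eq:Scales},
\[
0\leq U_\I(\alpha)-D(\alpha)\leq\tfrac12L\delta R^2=\epsilon D_0
\leq\epsilon D^*.
\]
The step is thus $\epsilon$-optimal, and it is found with
$\mathcal{O}(\min\{T,(S^2T)^{1/3}\})$ products.

\subsection{Randomized search}

Estimating the term $r^THr$ in \eqref{Eq:Surrogate} lets us use larger
cells. With a large constant $C_1$, to be fixed below, put
\[
M=\big\lceil\min\{T^{2/3},(S^2T)^{2/7}\}\big\rceil,\qquad
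\delta=\frac{\sqrt M}{C_1T},\qquad \eta=\tfrac12\epsilon D_0.
\]
For this $\delta$, Theorem~\ref{Thm:Cells} gives $N=\mathcal{O}(M)$
cells. A cell of size $h$ can be \emph{halved} into two cells of size
$h/2$, with the same $y$ and $z$, by cutting where $\omega$ takes the
mean of its end values. We fix all such cuts in advance, so that each
initial cell is the root of an infinite binary tree. The algorithm is
as follows.

\begin{enumerate}
\item Draw independent standard Gaussian vectors $g_1,\ldots,g_M$ and
  compute the products that define $\hat H=\frac1M\sum_i(Hg_i)g_i^T$.
  For each initial cell, form $\hat D_\I=U_\I-\frac12r_\I^T\hat Hr_\I$.
\item Among the current cells, choose $\I$ and $\hat\alpha\in\I$ to
  maximize $\hat D_\I(\hat\alpha)$. Compute $D(\hat\alpha)$.
\item If $D(\hat\alpha)\geq\hat D_\I(\hat\alpha)-\eta$, or if $N$
  halvings have already been made, return $\hat\alpha$. Otherwise
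  replace $\I$ by its two halves, form their estimates with the same
  $\hat H$, and go to step~2.
\end{enumerate}

\begin{theorem}
  For a suitable $C_1$, the algorithm uses $\mathcal{O}(M)$ products
  and returns an $\epsilon$-optimal step with probability at least
  $2/3$.
\end{theorem}
\begin{proof}
  The number of products is $\mathcal{O}(M+N)=\mathcal{O}(M)$. Let
  $\Xi=\hat H-H$, and write $\norm{X}_{L_4}=(\E X^4)^{1/4}$ for a
  random variable $X$. For fixed vectors $v$ and $v'$, the number
  $v^T\Xi v'$ is the average of $M$ independent centered products of
  two Gaussian variables. Expanding its fourth power gives
  \[
  \norm{v^T\Xi v'}_{L_4}\leq C_2L\norm{v}\norm{v'}/\sqrt M.
  \]

  Fix a cell $\I$ of size $h$ with left end point $a$. By
  \eqref{Eq:Cell}, $r_\I$ is a continuous function of
  $t=\omega(\alpha)-\omega(a)$, and so is $X(t)=r_\I^T\Xi r_\I$. We
  have $X(0)=0$ and
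  \[
  \norm{X(t)-X(t')}_{L_4}\leq2C_2L\sqrt{h\abs{t-t'}/M}.
  \]
  We apply the usual dyadic chaining. The supremum of $\abs{X}$ is at
  most the sum, over $j\geq0$, of the largest of the $2^j$ increments of
  $X$ on the dyadic intervals of level $j$. Hence
  \[
  \big\Vert\sup_t\abs{X(t)}\big\Vert_{L_4}\leq
  \sum_{j\geq0}2^{j/4}\cdot\frac{2C_2Lh\,2^{-j/2}}{\sqrt M}
  \leq\frac{C_3Lh}{\sqrt M}.
  \]
  At depth $\ell$ in a tree we have $h=2^{-\ell}\delta R^2$, and the
  last expression equals $(16C_3/C_1)2^{-\ell}\eta$. Note that $D-\hat
  D_\I=X/2$. Call $\I$ \emph{bad} if $\abs{D-\hat D_\I}>\eta$ somewhere
  on $\I$. For large enough $C_1$, Markov's inequality shows that a
  cell at depth $\ell$ is bad with probability at most $16^{-\ell}/10$.

  The expected number of bad cells in all the trees is at most
  $\frac{N}{10}\sum_{\ell}8^{-\ell}<N/8$. Fix an initial cell $\I^*$
  that contains a maximizer $\alpha^*$ of $D$. With probability at least
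  $1-\frac18-\frac1{10}>\frac23$, there are fewer than $N$ bad cells
  and $\I^*$ is not one of them. Assume that this happens. Only bad
  cells are halved, so $\I^*$ remains current, and the algorithm stops
  by passing the test in step~3. At that point
  \[
  D(\hat\alpha)\geq\hat D_\I(\hat\alpha)-\eta
  \geq\hat D_{\I^*}(\alpha^*)-\eta\geq D^*-2\eta\geq(1-\epsilon)D^*.
  \qedhere
  \]
\end{proof}

\section{Lower bounds}\label{Sec:Lower}

\subsection{Finding a short column}

The \emph{short-column problem} has a known threshold $\theta\in[0,1]$
and a known gap $\delta>0$. An unknown matrix $Z\in\R^{k\times k}$ with
$\norm{Z}\leq1$ is promised to satisfy
\[
\norm{Ze_{j^*}}^2\leq\theta-\delta,\qquad
\norm{Ze_j}^2\geq\theta\quad\mbox{for all }j\neq j^*.
\]
The task is to find $j^*$ from products with $Z$ and $Z^T$. The next
theorem is proved in Appendix~\ref{App:Column}.

\begin{theorem}\label{Thm:Column}
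  There is a constant $c_0\in(0,1/8]$ such that, for every $k\geq100$,
  the short-column problem requires more than $k/100$ products
  \begin{enumerate}
  \item[(a)] for deterministic algorithms, when $\delta=1/8$ and
    $\theta=1/4$;
  \item[(b)] for randomized algorithms with success probability $2/3$,
    when $\delta=c_0/\sqrt k$ and $\theta$ is suitably chosen.
  \end{enumerate}
\end{theorem}

\subsection{Reduction to line search}

The following theorem, proved in Section~\ref{Sec:Construction},
provides an arc on which the decrease reveals the column norms of $Z$
one after another.

\begin{theorem}\label{Thm:Construction}
  Let $\kappa\geq2000$, $1\leq S\leq\infty$, $k\geq2$, $n\geq75k$, and
  $\theta\in[0,1]$. Put
  \[
  r=3k-1,\qquad h=\min\{1,S/(2r)\},\qquad\Delta=1764/\kappa,
  \]
  and let
  \begin{equation}\label{Eq:Gamma}
  0<\gamma\leq\min\{1,\ \kappa h^2/(1440r)\}.
  \end{equation}
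  There are a one-norm ball in $\R^n$ with unit weights, a feasible
  point $x$, and a partition of $[0,\infty)$ into intervals
  $\J_1,\ldots,\J_k$ with the following property. Every
  $Z\in\R^{k\times k}$ with $\norm{Z}\leq1$ determines
  $A\in\R^{(n+k)\times n}$ and $b$ such that
  \begin{enumerate}
  \item[(a)] $I\preceq A^TA\preceq\kappa I$;
  \item[(b)] the vector $b$, and any product with $A$ or $A^T$, can each
    be computed from one product with $Z$ or $Z^T$;
  \item[(c)] $D(\alpha)\leq\Delta+\gamma[\theta-\norm{Ze_j}^2]_+$ for
    all $j$ and all $\alpha\in\J_j$;
  \item[(d)] for each $j$, $D(\alpha)=\Delta+\gamma(\theta-\norm{Ze_j}^2)$
    at some $\alpha\in\J_j$ with $\alpha\leq2^S$.
  \end{enumerate}
\end{theorem}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{Thm:Main}]
  Let $B$ be the minimum in the bound to be proved, and let $k=\lfloor
  c_1B\rfloor$ for a small constant $c_1\leq1/75$. Suppose first that
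  $k\geq200$. Take $\theta$ and $\delta$ from the corresponding part of
  Theorem~\ref{Thm:Column}, and set $\gamma=3\epsilon\Delta/\delta$.

  We check \eqref{Eq:Gamma}. In both cases $\delta\geq c_0/\sqrt k$ and
  $k\leq c_1T$. Hence $\gamma\leq5292\sqrt{c_1\epsilon}/c_0$, which is
  at most one for small $c_1$. The other inequality in \eqref{Eq:Gamma}
  holds once
  \[
  \delta T\min\{1/k,\ S^2/k^3\}
  \]
  exceeds an absolute constant. For $\delta=1/8$ and small $c_1$, this
  follows from $k\leq c_1\min\{T,(S^2T)^{1/3}\}$. For
  $\delta=c_0/\sqrt k$, it follows from $k\leq
  c_1\min\{T^{2/3},(S^2T)^{2/7}\}$.

  Given a short-column instance $Z$, run the line search on the
  instance of Theorem~\ref{Thm:Construction}, with $\mu=1$ and
  $L=\kappa$. Part (d) gives $D^*\geq(1+3\epsilon)\Delta$. An
  $\epsilon$-optimal step thus has
  $D(\alpha)\geq(1-\epsilon)(1+3\epsilon)\Delta>\Delta$, and by (c) it
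  lies in $\J_{j^*}$. A line search with $q$ products therefore finds
  $j^*$ with $q+1$ products. Theorem~\ref{Thm:Column} gives $q\geq
  k/200$.

  If $k<200$, then $B$ is bounded by a constant, and we only need to
  show that one product is necessary. Take unit weights, $x=0$,
  $b=e_1$, $\tau=2$, and $\mu=1$. An $\epsilon$-optimal step exceeds
  $1/4$ if $A=I$, and is less than $2/\kappa$ if $A=\sqrt\kappa I$. An
  algorithm that makes no products cannot succeed with probability
  $2/3$ in both cases.
\end{proof}

\subsection{Construction for the canonical one-norm ball}
\label{Sec:Construction}

We prove Theorem~\ref{Thm:Construction} in five steps. The first four
use a model curve in which each coordinate grows linearly and then
stops. The fifth realizes this curve as a projection arc in a facet of
the ball.

\paragraph{Step 1 -- a polygon inscribed in a sphere.}
Let $\rho=1+h$ and $t_i=\rho^{i-1}$ for $1\leq i\leq r$. Note that
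$hr\geq1/2$ and $t_r\leq e^{hr}\leq2^S$. With $\ell=r^{-1/2}$, define
$s(\alpha)\in\R^r$ by
\[
s_i(\alpha)=\ell_i\min\{\alpha/t_i,1\},\qquad
\ell_1=\cdots=\ell_{r-1}=\ell,\qquad\ell_r=\ell/\sqrt{1-\rho^{-2}}.
\]
Since $1-\rho^{-2}\geq h/2$, we have $\ell\leq\ell_r\leq2$. Write
$s^j=s(t_j)$ for the vertices of the curve. Summing a geometric series
shows that coordinates $j,\ldots,r$ of $s^j$ form a vector of norm
$\ell_r$. Hence
\[
\norm{s^j}^2=(j-1)\ell^2+\ell_r^2,\qquad
\norm{s^{j+1}-s^j}=(1-\rho^{-1})\ell_r.
\]
Define $o\in\R^r$ by $o_i=\ell/2$ for $i<r$ and
$o_r=\ell^2/(2(1-\rho^{-1})\ell_r)$. A second geometric sum gives
$2o^T(s^{j+1}-s^j)=\ell^2$, so all vertices are at the same distance
from $o$. The segments have equal length. It follows that
$\norm{s(\alpha)-o}^2$ has the same minimum value $m_0$ on every
interval $[t_j,t_{j+1}]$, and is at least $m_0$ for all $\alpha\geq1$.

We have $o_r^2=(\rho+1)/(4hr)\leq3/2$, so $\norm{o}^2\leq2$. Also
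$\norm{s^1}^2\leq4$. Both $o$ and $s^1$ are nonnegative, and therefore
\begin{equation}\label{Eq:Constants}
0\leq o^Ts^1\leq3,\qquad m_0\leq\norm{s^1-o}^2\leq6,\qquad
\norm{o-s^1/2}^2\leq3.
\end{equation}

\paragraph{Step 2 -- visiting the columns.}
Let $y(\alpha)\in\R^k$ be the continuous curve that is linear between
successive points of $0,t_1,\ldots,t_r$, is constant after $t_r$, and
has the values
\[
y(0)=0,\qquad y(t_{3j-2})=y(t_{3j-1})=e_j\quad(j\leq k),\qquad
y(t_{3j})=e_j+e_{j+1}\quad(j<k).
\]
Then $y(\alpha)=\Gamma s(\alpha)$, where column $i$ of $\Gamma$ is
$(t_i/\ell_i)(y'(t_i-)-y'(t_i+))$. The segments to the left and right
of $t_i$ have lengths at least $ht_i/2$ and $ht_i$. Every entry of
$\Gamma$ is thus at most $3/(h\ell)$ in magnitude. Each row has at most
four nonzero entries and each column at most two, so
\begin{equation}\label{Eq:GammaNorm}
\norm{\Gamma}^2\leq72r/h^2.
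\end{equation}
Define the quadratic form
\[
\Phi(y)=\norm{Zy}^2+2\norm{y}^2+2\sum_{j<k}y_jy_{j+1}.
\]
Its last two terms have a nonnegative sum, and
$\Phi(y)\leq5\norm{y}^2$. Put $\J_1=[0,t_3]$,
$\J_j=(t_{3j-3},t_{3j}]$ for $1<j<k$, and $\J_k=(t_{3k-3},\infty)$. For
$\alpha\in\J_j$ with $\alpha\geq1$ we have $y(\alpha)=e_j+\beta
e_{j\pm1}$ for some $\beta\in[0,1]$. Since $\norm{Z}\leq1$, the first
term of $\Phi$ is then at least $\norm{Ze_j}^2-2\beta$. The other two
add up to $2+2\beta+2\beta^2$. Thus
\begin{equation}\label{Eq:Read}
\Phi(y(\alpha))\geq2+\norm{Ze_j}^2,\qquad
\mbox{with equality on }[t_{3j-2},t_{3j-1}].
\end{equation}

\paragraph{Step 3 -- the objective.}
We add two coordinates that carry the curve across a steep ridge of the
objective, so that the initial part of the arc offers little decrease.
Write $v=(a_1,a_2,s)\in\R^{r+2}$, and let
\[
v(\alpha)=\big(4\min\{2\alpha,1\},\ 4\min\{\alpha,1\},\ s(\alpha)\big),
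\qquad g=v'(0+)=(8,4,s^1).
\]
In terms of the linear forms $\xi=a_2/4$ and $\zeta=(a_1-a_2)/4$ we
have $g^Tv=48\xi+32\zeta+(s^1)^Ts$. Define
\begin{align*}
G(v)&=-g^Tv+K\xi^2+84\xi\zeta+\kappa\zeta^2
      +\norm{s-\xi(o-s^1/2)}^2+\gamma\Phi(\Gamma s),\\
K&=48+o^Ts^1-\tfrac14\norm{s^1}^2-m_0-\gamma(2+\theta)-\Delta.
\end{align*}
By \eqref{Eq:Constants}, $37\leq K\leq51$. The Hessian of $G$ has the
form $W=W_0+P^TZ^TZP$, where $Pv=\sqrt{2\gamma}\,\Gamma s$ and $W_0$
does not depend on $Z$.

For a lower bound on $W_0$ we use
$84\xi\zeta\geq-\xi^2-1764\zeta^2$ and
$\norm{s-\xi(o-s^1/2)}^2\geq\frac12\norm{s}^2-3\xi^2$. Together with
$\frac12(a_1^2+a_2^2)\leq24\xi^2+16\zeta^2$, they give
\[
\tfrac12v^TW_0v\geq\tfrac12\norm{s}^2+33\xi^2+(\kappa-1764)\zeta^2
\geq\tfrac12\norm{v}^2.
\]
For an upper bound on $W$ we use $\xi^2\leq\norm{v}^2/16$ and
$\zeta^2\leq\norm{v}^2/8$. By \eqref{Eq:Gamma} and
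\eqref{Eq:GammaNorm}, $\gamma\Phi(\Gamma s)\leq\kappa\norm{v}^2/4$.
Hence $\frac12v^TWv\leq(13+3\kappa/8)\norm{v}^2$, and we conclude that
\begin{equation}\label{Eq:Spectrum}
I\preceq W_0\preceq W\preceq\kappa I.
\end{equation}

\paragraph{Step 4 -- values along the curve.}
For $\alpha\geq1$ we have $\xi=1$ and $\zeta=0$. The choice of $K$ then
gives
\[
-G(v(\alpha))=\Delta-\big(\norm{s(\alpha)-o}^2-m_0\big)
+\gamma\big(2+\theta-\Phi(y(\alpha))\big).
\]
By Step~1 and \eqref{Eq:Read}, this is at most
$\Delta+\gamma(\theta-\norm{Ze_j}^2)$ on $\J_j\cap[1,\infty)$. Equality
holds at the midpoint of $[t_{3j-2},t_{3j-1}]$.

For $\alpha\leq1$ we have $\xi=\alpha$, $s=\alpha s^1$, and
$\zeta=\min\{\alpha,1-\alpha\}\geq\alpha(1-\alpha)$. Therefore
\begin{align*}
G(v(\alpha))&=\alpha^2G(v(1))-(48+\norm{s^1}^2)\alpha(1-\alpha)
  -32\zeta+84\alpha\zeta+\kappa\zeta^2\\
&\geq\alpha^2G(v(1))-84(1-\alpha)\zeta+\kappa\zeta^2\\
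&\geq\alpha^2G(v(1))-(1-\alpha)^2\Delta.
\end{align*}
Since $\alpha^2+(1-\alpha)^2\leq1$, we get
$-G(v(\alpha))\leq\Delta+\gamma[\theta-\norm{Ze_1}^2]_+$ on $[0,1]$.
This proves (c) and (d) with $-G(v(\alpha))$ in place of $D(\alpha)$.

\paragraph{Step 5 -- embedding in a facet.}
Let $\hat r=r+2$. The coordinates of the curve have the form
$v_i(\alpha)=\hat\ell_i\min\{\alpha/\hat t_i,1\}$, with $\hat
t_1\leq\cdots\leq\hat t_{\hat r}$ and $g_i=\hat\ell_i/\hat t_i$. Each
$\hat\ell_i$ is at least $r^{-1/2}$, and their sum $\Lambda$ is at most
$\sqrt r+10$. From $n\geq25r$ we obtain
\begin{equation}\label{Eq:Room}
\Lambda/(n-\hat r)\leq\hat\ell_i/2\qquad\mbox{for all }i.
\end{equation}
We use part of the orthonormal face basis of \cite[Section~4.2]{Berg}.
With $n_i=n-i$, let
\[
q_i=\frac{e_1+\cdots+e_{n_i}-n_ie_{n_i+1}}{\sqrt{n_i(n_i+1)}},\qquad
Q=[q_1,\ldots,q_{\hat r}].
\]
Then $Q^TQ=I$ and $Q^T\one=0$. Set $\tau=(n-\hat r)\Lambda$ and
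\[
\pi(\alpha)=\Lambda(e_1+\cdots+e_{n-\hat r})
-\sum_i\hat\ell_i[1-\alpha/\hat t_i]_+\,q_i,\qquad
x=\pi(0),\qquad d=Qg+(\one^Tg)\one.
\]
Thus $\pi(\alpha)=x+Qv(\alpha)$. We claim that
$\pi(\alpha)=\mathcal{P}(x+\alpha d)$.

The entries of $\pi(\alpha)$ sum to $\tau$, and the first $n-\hat r$ of
them are nonnegative. Entry $n_j+1$ involves only $q_1,\ldots,q_j$, so
it vanishes for $\alpha\geq\hat t_j$. For smaller $\alpha$ it is at
least
\[
(1-\alpha/\hat t_j)\big(\hat\ell_j/2-\Lambda/(n-\hat r)\big)\geq0,
\]
by \eqref{Eq:Room}. Hence $\pi(\alpha)$ lies in the nonnegative facet
of $\C$. Moreover,
\[
x+\alpha d-\pi(\alpha)=\sum_ig_i[\alpha-\hat t_i]_+(q_i+\one)
+\sum_ig_i\min\{\alpha,\hat t_i\}\one.
\]
If $\alpha>\hat t_i$, then $\pi(\alpha)$ is supported on the first
$n_i$ coordinates. These are the coordinates on which the nonnegative
vector $q_i+\one$ is largest. Every term on the right is therefore in
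the normal cone of $\C$ at $\pi(\alpha)$, which proves the claim.

Finally, let $A_0=(QW_0Q^T+I-QQ^T)^{1/2}$, and define
\[
A=\begin{bmatrix}A_0\\ ZPQ^T\end{bmatrix},\qquad
b=Ax+\begin{bmatrix}A_0^{-1}d\\0\end{bmatrix}.
\]
Part (b) is clear. Since $A^TA=QWQ^T+I-QQ^T$, part (a) follows from
\eqref{Eq:Spectrum}. We have $-\nabla f(x)=d$, so
$u(\alpha)=Qv(\alpha)$ and $D(\alpha)=-G(v(\alpha))$. Step~4 now gives
(c) and (d).\qed

\section{Conclusions}\label{Sec:Conclusions}

When $A$ is an operator, the $\mathcal{O}(n)$ products used by the
exact search of \cite{Berg} cannot be improved by more than a constant
factor. Allowing an error gives bounds that do not grow with $n$.
Randomization and a cap on the step length each lower the exponent, and
Theorem~\ref{Thm:Main} gives the exact amount. Even with both, and with
a cap as small as $2/\mu$, the dependence on $\kappa$ in high dimension
is worse than that of solving the Lasso problem itself.

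These statements count products in the worst case and ignore all other
work. They do not apply to algorithms that exploit the internal
structure of a particular operator. Nor do they apply to backtracking,
which asks only for sufficient decrease. We have not determined the
cost of the second trajectory search in \cite{Berg}, which stops at the
first local minimum.

\appendix

\section{Proof of Theorem~\ref{Thm:Column}}\label{App:Column}

Throughout, an algorithm makes at most $q\leq k/100$ products. We may
assume that it stops within this budget and returns an index on every
matrix, whether or not the promise holds. We write $\V$ for the span of
all vectors that it multiplies by the matrix or its transpose.

\subsection{Invisible rank-one changes}

We need a small matrix that the queries cannot see and that has only
one nonzero diagonal entry. We obtain it by splitting the coordinates
at random. The count below is in the spirit of the leverage-score
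bounds for uniform sampling in \cite{CLMMPS}.

Let $\V\subseteq\R^k$ have dimension at most $q$. For a set
$\mathcal{K}$ of indices, let $P_\mathcal{K}$ be the orthogonal
projector onto the vectors in $\V^\perp$ that are supported on
$\mathcal{K}$. For a pair $(j,\mathcal{K})$ with $j\in\mathcal{K}$, put
$\mathcal{K}'=\mathcal{K}^c\cup\{j\}$. Call the pair \emph{good} if
$(P_\mathcal{K})_{jj}\geq1/2$ and $(P_{\mathcal{K}'})_{jj}\geq1/2$. For
a good pair define
\[
y=P_{\mathcal{K}'}e_j/(P_{\mathcal{K}'})_{jj},\qquad
z=P_\mathcal{K}e_j/(P_\mathcal{K})_{jj}.
\]
These vectors satisfy
\begin{equation}\label{Eq:YZ}
y,z\in\V^\perp,\qquad y_j=z_j=1,\qquad y_iz_i=0\quad(i\neq j),\qquad
\norm{y}^2,\norm{z}^2\leq2.
\end{equation}
For all other pairs put $y=z=0$.

\begin{lemma}\label{Lem:Split}
  Draw $(j,\mathcal{K})$ uniformly from all pairs with
  $j\in\mathcal{K}$. The pair is good with probability at least
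  $1-8q/k$, and $\E z_i^2\leq8/k$ for every $i$.
\end{lemma}
\begin{proof}
  There are $k2^{k-1}$ pairs. The trace of $P_\mathcal{K}$ is at least
  $\abs{\mathcal{K}}-q$, so at most $2q$ indices $j\in\mathcal{K}$ have
  $(P_\mathcal{K})_{jj}<1/2$. The first condition thus fails with
  probability at most $4q/k$. The same holds for the second, because
  $(j,\mathcal{K}')$ is also uniform. For fixed $\mathcal{K}$, the sum
  of $z_i^2$ over $j\in\mathcal{K}$ is at most
  $4\sum_j(P_\mathcal{K})_{ij}^2\leq4$. Summing over $\mathcal{K}$
  gives the last claim.
\end{proof}

\subsection{Deterministic algorithms}

Run the algorithm on $I/2$. By Lemma~\ref{Lem:Split} there is a good
pair whose index $j$ differs from the output. The matrix
$Z=\frac12(I-\frac12yz^T)$ gives the same answers to all queries. By
\eqref{Eq:YZ}, it has $\norm{Z}\leq1$ and
\[
\norm{Ze_j}^2=\tfrac1{16}\norm{y}^2\leq\tfrac18,\qquad
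\norm{Ze_i}^2=\tfrac14+\tfrac1{16}z_i^2\norm{y}^2\geq\tfrac14
\quad(i\neq j).
\]
So $Z$ satisfies the promise and the algorithm fails on it. This proves
part (a).

\subsection{Randomized algorithms}

The argument is a Hellinger-type comparison of shifted densities, in
which the shift depends on the queries. The next lemma justifies such
shifts. The \emph{transcript} of a deterministic algorithm is the list
of its queries and their answers.

\begin{lemma}\label{Lem:Shear}
  Run a deterministic algorithm on $Y\in\R^{k\times k}$. Let $N(Y)$ be
  a matrix that is a Borel function of the transcript, with
  $N(Y)v=N(Y)^Tv=0$ for all $v\in\V$. Then the map $Y\mapsto Y+N(Y)$
  preserves both the transcript and Lebesgue measure.
\end{lemma}
\begin{proof}
  The transcript is preserved by induction over the queries. Each
  product consists of $k$ linear measurements of $Y$. Orthonormalize
  these as they occur, skipping dependent ones, and let $\nu$ be their
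  number when the algorithm stops. Complete them to an orthonormal
  basis $B_1,\ldots,B_{k^2}$ by a rule that uses only the transcript.
  Put $\chi_t=\langle Y,B_t\rangle$, so that $B_t$ is a function of
  $\chi_1,\ldots,\chi_{t-1}$.

  The map $Y\mapsto\chi$ is a bijection, with inverse $\chi\mapsto
  \sum_t\chi_tB_t$. It preserves norms and, by successive conditioning,
  the standard Gaussian measure. It therefore preserves Lebesgue
  measure. In the coordinates $\chi$, adding $N(Y)$ fixes
  $\chi_1,\ldots,\chi_\nu$ and translates the other coordinates by a
  function of these. The event $\nu=t$ depends only on
  $\chi_1,\ldots,\chi_t$, so Fubini's theorem on each such event
  completes the proof.
\end{proof}

\paragraph{Step 1 -- the noise.}
In a Gaussian matrix some columns are short by chance, which would cost
a logarithmic factor in the gap. We use a density that excludes such
columns. For $\xi\in\R^{k-1}$ let $t=\norm{\xi}^2-(k-1)$, and consider
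the density proportional to
\begin{equation}\label{Eq:Density}
[t]_+^2\exp(-\norm{\xi}^2/2).
\end{equation}
Write $\E_G$ for expectation under the standard Gaussian law. We have
$\E_Gt^4=\mathcal{O}(k^2)$, and the central limit theorem gives
$\E_G[t]_+^2=\Omega(k)$. Under \eqref{Eq:Density}, $t>0$ almost surely,
and
\begin{equation}\label{Eq:Moments}
\E t^2=\frac{\E_G[t]_+^4}{\E_G[t]_+^2}\leq C_4k,\qquad
\E\frac{\norm{\xi}^2}{t^2}\leq\frac{k-1}{\E_G[t]_+^2}\leq C_4.
\end{equation}
Fix a constant $\eta\in(0,1]$ with $16\eta^2(\frac12+4C_4)\leq0.01$.
Let $X\in\R^{k\times k}$ have diagonal entries that are uniform on
$[0,\eta/2]$, and let the off-diagonal part $\xi_i$ of column $i$ have
density \eqref{Eq:Density}, all independently. Write $\varrho$ for the
density of $X$, and $t_i=\norm{\xi_i}^2-(k-1)$.

Relative to the Gaussian law, the off-diagonal part of $X$ has a
density with second moment
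\[
\big(\E_G[t]_+^4/(\E_G[t]_+^2)^2\big)^k\leq C_5^k.
\]
A standard Gaussian $k\times k$ matrix has norm above $(2+a)\sqrt k$
with probability at most $e^{-a^2k/2}$ \cite{DS}, and removing its
diagonal at most doubles the norm. By the Cauchy--Schwarz inequality
and \eqref{Eq:Moments}, there is thus a constant $C_6$ such that, for
each $j$,
\begin{equation}\label{Eq:Typical}
\Pr\big(\norm{X}\leq C_6\sqrt k\ \mbox{ and }\ t_j\leq C_6\sqrt k\big)
\geq0.98.
\end{equation}

\paragraph{Step 2 -- the instances.}
Let $C_7=(C_6+2)/\eta$ and $C_8=C_7+C_6+1$. Choose $j$ uniformly at
random and put
\[
Y=X-\eta e_je_j^T,\qquad Z=\frac{C_7\sqrt k\,I+Y}{C_8\sqrt k},\qquad
\theta=\frac{C_7^2k+k-1}{C_8^2k}.
\]
Every column $i\neq j$ of $Z$ has squared norm at least $\theta$. On
the event in \eqref{Eq:Typical} we have $\norm{Z}\leq1$ and
\[
C_8^2k\norm{Ze_j}^2\leq(C_7\sqrt k-\eta/2)^2+k-1+C_6\sqrt k
\leq C_7^2k+k-1-\sqrt k.
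\]
With $c_0=C_8^{-2}\leq1/8$, the promise therefore holds with
probability at least $0.98$.

Products with $Z$ and with $Y$ determine each other. A randomized
algorithm for the problem would thus give, after fixing its random
choices, a deterministic algorithm that recovers $j$ from $Y$ with
probability at least $0.98\cdot\frac23$. We show that this probability
is at most $0.19$.

\paragraph{Step 3 -- the cost of a shift.}
Let $E$ be a matrix with zero diagonal, and let $m_i$ be the
off-diagonal part of its column $i$. Wherever $\varrho(X)>0$,
\begin{align}
\frac{\sqrt{\varrho(X+E)\varrho(X-E)}}{\varrho(X)}
&=\prod_ie^{-\norm{m_i}^2/2}\,
\frac{[t_i+\norm{m_i}^2+2\xi_i^Tm_i]_+\,[t_i+\norm{m_i}^2-2\xi_i^Tm_i]_+}
     {t_i^2}\notag\\
&\geq\prod_ie^{-\norm{m_i}^2/2}
\Big[1-\frac{4(\xi_i^Tm_i)^2}{t_i^2}\Big]_+
\ \geq\ 1-\sum_i\norm{m_i}^2\Big(\frac12+\frac{4\norm{\xi_i}^2}{t_i^2}\Big).
\label{Eq:Ratio}
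\end{align}

\paragraph{Step 4 -- the failure probability.}
Fix the deterministic algorithm and a pair $(j,\mathcal{K})$. Let
$\mathcal{A}$ be the set of input matrices for which the output differs
from $j$ and the pair is good for the resulting $\V$. Membership in
$\mathcal{A}$, and the vectors $y$ and $z$, depend only on the
transcript. On $\mathcal{A}$ put $E=\eta(yz^T-e_je_j^T)$. By
\eqref{Eq:YZ}, this matrix has zero diagonal and
$\norm{m_i}^2\leq2\eta^2z_i^2$. Lemma~\ref{Lem:Shear}, with $N=\mp\eta
yz^T$, gives
\[
\int_\mathcal{A}\varrho(Y\pm\eta e_je_j^T)\,dY
=\int_\mathcal{A}\varrho(Y\mp E)\,dY.
\]
With the upper sign, the left-hand side is at most the probability
$F_j$ that the algorithm fails on $X-\eta e_je_j^T$. With the lower
sign it is at most one. The Cauchy--Schwarz inequality and
\eqref{Eq:Ratio} now give
\[
\sqrt{F_j}\geq\int_\mathcal{A}\sqrt{\varrho(Y+E)\varrho(Y-E)}\,dY
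\geq\Pr(X\in\mathcal{A})
-2\eta^2\,\E\sum_iz_i^2\Big(\frac12+\frac{4\norm{\xi_i}^2}{t_i^2}\Big).
\]
On the right, the algorithm runs on $X$ itself, so its output and $\V$
do not depend on $(j,\mathcal{K})$. We average over the pair, apply
Lemma~\ref{Lem:Split} for each fixed $X$, and then use
\eqref{Eq:Moments}. This yields
\[
\frac1k\sum_j\sqrt{F_j}\geq1-\frac1k-\frac{8q}{k}
-16\eta^2\big(\tfrac12+4C_4\big)\geq0.9.
\]
By Jensen's inequality the average of $F_j$ is at least $0.81$. This
proves part (b).\qed

\end{document}
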